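\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sdp}{\operatorname{sdp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\F}{\textup{F}}
\newcommand{\xn}[1]{|#1|_{\times}}
\newcommand{\defeq}{\stackrel{\smash{\textnormal{\tiny def}}}{=}}

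\begin{document}

\title{The Limiting Value of Semidefinite Relaxations\\ of Random Real Tensor Optimizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting value of the standard semidefinite (sum-of-squares) relaxation of an optimization over real tensor product vectors, when the objective is an orthogonally invariant random matrix with an arbitrary bounded limiting spectrum. A single formula covers any number of tensor factors and forms of any even degree. It implies that the relaxation certifies a constant gap between a random subspace of $m\times n$ matrices and the rank-one matrices precisely when the relative dimension of the subspace is below $\alpha_*\approx 0.8067$, whereas the numerical range bound already fails above $(\sqrt{17}-1)/8\approx 0.3904$. It also gives the sharp constant for the sum-of-squares bound on a Gaussian form, which is about $0.2529\,n$ for a quartic in $n$ variables.
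\end{abstract}

\section{Introduction}\label{sec:intro}

The maximum of a real symmetric matrix $B\in M_m\otimes M_n$ over unit product vectors is
\[
 \mu_{\max}(B)\defeq\max\big\{(\bv\otimes\bw)^TB(\bv\otimes\bw):\bv\in\R^m,\ \bw\in\R^n,\ \|\bv\|=\|\bw\|=1\big\}.
\]
This quantity is NP-hard to compute. Writing $\Gamma$ for the transpose on the second tensor factor, its standard upper bound is the semidefinite program
\begin{equation}\label{eq:sdp}
 \sdp(B)\defeq\max\big\{\tr(BX):X\succeq O,\ X^\Gamma=X,\ \tr(X)=1\big\}.
\end{equation}
Johnston and Pipes \cite{JP} introduced a cheaper bound $W^{1+i}_{\max}(B)$, the largest real $c$ for which $c(1+i)$ lies in the numerical range of $B+iB^\Gamma$. They tested it on large random matrices and on random matrix subspaces. The program~\eqref{eq:sdp} exhausted their memory at $m=n=20$, so their experiments leave open how much it can prove about large inputs, and how much is lost by replacing it.

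In this work we find the limit of $\sdp(B)$ for orthogonally invariant random matrices $B$, as a function of the limiting eigenvalue distribution. The same formula, with one parameter changed, gives the limit of the basic sum-of-squares relaxation on any product of spheres and in any even degree. It yields sharp thresholds for the following problems:
\begin{itemize}
\item Certify that a random subspace of real $m\times n$ matrices, of dimension $\alpha mn$, is bounded away from the rank-one matrices. The program~\eqref{eq:sdp} does so if and only if $\alpha<\alpha_*\approx0.8067$.
\item Decide whether a random linear map on real matrices agrees on symmetric inputs with a completely positive map.
\item Decide whether $c\|\bv\|^{2d}-f(\bv)$ is a sum of squares, where $f$ is a Gaussian form of degree $2d$.
\end{itemize}

For the first problem, the closest earlier results concern the linear algebraic certificate of Johnston, Lovitz and Vijayaraghavan \cite{JLV}, which is built from the same $2\times2$ minors as~\eqref{eq:sdp}. They proved that it succeeds on generic subspaces when $\alpha<1/4$. Dastidar, Weicht and Wein \cite{DWW} improved this to $\alpha<1/2$ and showed that it fails when $\alpha>1/\sqrt2$. Certificates of higher degree reach every $\alpha<1$, at a polynomial cost whose exponent depends on $\alpha$ \cite{DJL}. For the third problem, the order of magnitude $n^{d/2}$ is known from work on tensor principal component analysis \cite{HSS,BGL}, and is related to Blekherman's volume estimates \cite{Ble}. We are not aware of an earlier determination of the constant for any $d\geq2$.

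Sharp asymptotics were recently obtained for two other random semidefinite programs: the Lov\'asz number of $G(n,1/2)$ \cite{PX} and ellipsoid fitting \cite{MW,CPTX,KS}. In those problems the constraints are random, whereas ours are fixed and only the objective is random. Like \cite{PX,CPTX}, we build solutions by an iteration that is analyzed with free probability. Our iteration is a matrix version of orthogonal approximate message passing \cite{MaP,RSF}, whose universality for entrywise nonlinearities and nearly deterministic matrices was studied in \cite{DLS}. Its first step reflects the known phenomenon that the partial transpose of an invariant random matrix is asymptotically semicircular and free from that matrix \cite{Aub,MP,NP}. Our main task is to show that this persists when matrix functions and partial transposes are applied alternately any fixed number of times, although orthogonal invariance is lost after one step.

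\subsection{Organization of Paper}

Section~\ref{sec:prelim} fixes notation and introduces the function that describes the limit. Section~\ref{sec:main} states the main result for two tensor factors (Theorem~\ref{thm:main}) and compares it with the numerical range bound. Section~\ref{sec:apps} treats matrix subspaces and positive maps. Section~\ref{sec:multi} extends the result to more factors and higher degrees, and reduces it to a statement about general constraint spaces (Theorem~\ref{thm:general}), which is proved in Section~\ref{sec:proof}.

\section{Semidefinite Relaxations and Their Limits}\label{sec:prelim}

We write $M_{m,n}$ for the real $m\times n$ matrices, $M_N=M_{N,N}$, and $M_N^{\textup S}$ for the symmetric matrices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_\F$. For a subspace $L\subseteq M_N^{\textup S}$ that contains a positive definite matrix, let
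\begin{equation}\label{eq:sdpL}
 \sdp_L(B)\defeq\max\{\tr(BX):X\in L,\ X\succeq O,\ \tr(X)=1\}=\min_{Y\in L^\perp}\lambda_{\max}(B+Y),
\end{equation}
where $L^\perp$ is taken in $M_N^{\textup S}$ and the equality is semidefinite programming duality. The program~\eqref{eq:sdp} has $N=mn$ and $L=\{X=X^T=X^\Gamma\}$.

Random variables converge in probability unless we say otherwise, and ``with high probability'' means with probability tending to $1$. A sequence of random matrices $B\in M_N^{\textup S}$ is a \emph{$\nu$-ensemble} if its law is invariant under orthogonal conjugation, $\|B\|$ is bounded by a constant with high probability, and its empirical eigenvalue distribution converges weakly to $\nu$. One example is the GOE matrix $G$, which we normalize to have off-diagonal variance $1/N$, so that $\nu$ is the semicircle law on $[-2,2]$.

We use standard facts of free probability \cite{NS}. The symbol $\tau$ denotes both $\frac1N\tr$ and the trace of a tracial von Neumann algebra. We put $\|x\|_2=\tau(x^*x)^{1/2}$ and $\Var(x)=\tau(x^2)-\tau(x)^2$. A centered family $(z_i)$ is semicircular if and only if, for every monomial $w$,
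\begin{equation}\label{eq:SD}
 \tau(z_iw)=\sum_{w=w'z_jw''}\tau(z_iz_j)\,\tau(w')\,\tau(w'').
\end{equation}

Let $b$ be a bounded self-adjoint element with law $\nu$, and let $s$ be a semicircular element of variance $1$ that is free from $b$. For $0<\delta<1$ we write $\kappa=1-\delta$ and define
\begin{equation}\label{eq:V}
 V_\delta(\nu)\defeq\inf_{t\ge0,\ \theta\in\R}\Big\{\theta+\tau\big((b+ts-\theta)_+\big):\Var\big((b+ts-\theta)_+\big)\le\kappa t^2\Big\}.
\end{equation}
This formula involves only the laws $\nu_t$ of $b+ts$. It is what Gordon's comparison inequality \cite{Gor} suggests if $L$ is replaced by a uniformly random subspace of relative dimension $\delta$ containing $I$, although we make no use of that heuristic.

For $t>0$ the law $\nu_t$ has no atoms \cite{Bia}. With $f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$, free integration by parts gives
\begin{equation}\label{eq:ibp}
 \tau\big(sf(b+ts)\big)=t\iint f^{[1]}\,d\nu_t\,d\nu_t
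\end{equation}
for polynomials $f$. The identity extends to $f(x)=(x-\theta)_+$, by using polynomials $f_j$ with $f_j(\theta)=0$ whose derivatives converge boundedly and almost everywhere to $f'$ on a large interval. We also need two functions of $u\in[-2,2]$:
\[
 \xi(u)\defeq\tau((s-u)_+)=\frac1{2\pi}\int_u^2(x-u)\sqrt{4-x^2}\,dx,\qquad
 \Delta(u)\defeq\tau(s(s-u)_+)=\frac1{6\pi}\int_u^2(4-x^2)^{3/2}dx.
\]
They satisfy $\xi(-u)=u+\xi(u)$, $\Delta(-u)=1-\Delta(u)$, and
\begin{equation}\label{eq:moments}
 \tau((s-u)_+^2)=\Delta(u)-u\xi(u),\qquad \Var((s-u)_+)=\Delta(u)-\xi(u)\xi(-u).
\end{equation}

Call $(t,\theta)$ \emph{critical} if $t>0$ and $h=(b+ts-\theta)_+$ satisfies
\begin{equation}\label{eq:critical}
 \tau(sh)=\kappa t\quad\text{and}\quad\Var(h)=\kappa t^2.
\end{equation}

\begin{lemma}\label{lem:V}
The function $V_\delta$ has the following properties.
\begin{enumerate}
\item[(a)] $V_\delta(\nu)=\inf\{\tau(y):t\ge0,\ y\succeq b+ts,\ \Var(y)\le\kappa t^2\}$, where $y$ ranges over any tracial von Neumann algebra containing $b$ and $s$.
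\item[(b)] If $b'$ has law $\nu'$ and $s$ is free from $\{b,b'\}$, then $|V_\delta(\nu)-V_\delta(\nu')|\le(1+2/\sqrt\kappa)\|b-b'\|_2$.
\item[(c)] If $(t,\theta)$ is critical, then $V_\delta(\nu)=\theta+\tau(h)=\tau(bh)/\tau(h)$.
\item[(d)] If $\nu$ has no atoms, then a critical pair exists.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Definition~\eqref{eq:V} is the restriction to $y=\theta+h$ with $h=(b+ts-\theta)_+$. Given any feasible $(y,t)$, we have $\tau(y)\ge\tau(b)$, so we can choose $\theta$ with $\theta+\tau(h)=\tau(y)$. Then $\|h\|_2^2=\tau(h(b+ts-\theta))\le\|h\|_2\|y-\theta\|_2$. Since $h$ and $y-\theta$ have the same trace, $\Var(h)\le\Var(y)$.

(b) If $(y,t)$ is feasible for $b$ and $r=\|b'-b\|_2/\sqrt\kappa$, then $(y+b'-b+2r,\ t+r)$ is feasible for $b'$.

(c) Suppose that $x\succeq0$ and $\tau(sx)\ge\sqrt{\kappa\Var(x)}$. For every feasible $(y,t')$, Cauchy--Schwarz gives
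\begin{equation}\label{eq:weak}
 \tau(bx)\le\tau(yx)-t'\tau(sx)\le\tau(y)\tau(x).
\end{equation}
This applies to $x=h$, so $\tau(bh)/\tau(h)\le V_\delta(\nu)\le\theta+\tau(h)$. The two ends agree because $\tau(bh)=\tau(h^2)+\theta\tau(h)-\kappa t^2=\tau(h)^2+\theta\tau(h)$.

(d) For $f=(\cdot-\theta)_+$, the number $f^{[1]}(x,y)$ is the fraction of the segment between $x$ and $y$ that lies above $\theta$. By~\eqref{eq:ibp}, the jointly continuous function $\tau(sh)/t$ therefore decreases strictly from $1$ to $0$ as $\theta$ crosses the convex hull of the support of $\nu_t$. Hence the first equation in~\eqref{eq:critical} has a unique solution $\theta(t)$, which is continuous in $t$.

Along some sequence $t\to\infty$ we have $\theta(t)/t\to u$, and then $h/t\to(s-u)_+$ in norm and $\Delta(u)=\kappa$. By~\eqref{eq:moments}, $\Var(h)/t^2$ tends to a limit smaller than $\kappa$. Along some sequence $t\to0$ we have $\theta(t)\to\theta_0$. Since $\kappa\le2\nu_t([\theta(t),\infty))$, we get $\nu([\theta_0,\infty))\ge\kappa/2$. As $\nu$ has no atoms, $\Var((b-\theta_0)_+)>0$, so $\Var(h)/t^2\to\infty$. The intermediate value theorem finishes the proof.
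\end{proof}

\section{Main Result}\label{sec:main}

We can now state the result for two tensor factors. It is a special case of Theorem~\ref{thm:multi}, so we postpone the proof.

\begin{theorem}\label{thm:main}
Let $B\in M_m\otimes M_n$ be a $\nu$-ensemble. If $m,n\to\infty$, at any relative rate, then
\[
 \sdp(B)\longrightarrow V_{1/2}(\nu).
\]
\end{theorem}

We do not assume that $\lambda_{\max}(B)$ converges. In particular, $o(N)$ outlying eigenvalues of bounded size have no effect on the limit.

\begin{example}\label{ex:goe}
Let $\nu$ be the semicircle law, and choose $u$ with $\Delta(u)=\delta$. Then $b+ts=rs'$, where $r=\sqrt{1+t^2}$ and $s'$ is semicircular of variance $1$. For $\theta=-ru$, Equations~\eqref{eq:ibp} and~\eqref{eq:moments} give $\tau(sh)=\kappa t$ and $\Var(h)=r^2(\kappa-\xi(u)\xi(-u))$. The pair is thus critical when $r^2=\kappa/(\xi(u)\xi(-u))$, and $V_\delta(\nu)=r\xi(u)$ equals
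\begin{equation}\label{eq:cdelta}
 c_\delta\defeq\sqrt{(1-\delta)\,\frac{\xi(u)}{\xi(-u)}},\qquad\text{where }\Delta(u)=\delta.
\end{equation}
For instance, $c_{1/2}=1/\sqrt2$, $c_{1/3}\approx0.5058$ and $c_{1/4}\approx0.4074$.
\end{example}

\subsection{Comparison with Known Bounds}\label{sec:compare}

To compare with the numerical range, we use the first step of Lemma~\ref{lem:SE} below. It says that for a GOE matrix $G\in M_m\otimes M_n$ and a real polynomial $q$, we have the convergence of joint moments
\begin{equation}\label{eq:onestep}
 \big(q(G),\,q(G)^\Gamma\big)\longrightarrow\big(b,\ \tau(b)+\sqrt{\Var(b)}\,s\big),\qquad b=q(s_0),
\end{equation}
where $s_0$ and $s$ are free semicircular elements of variance $1$.

\begin{example}\label{ex:compare}
For a GOE matrix $G\in M_m\otimes M_n$, the three upper bounds on $\mu_{\max}(G)$ satisfy
\[
 \lambda_{\max}(G)\to2,\qquad W^{1+i}_{\max}(G)\to\sqrt2,\qquad\sdp(G)\to1/\sqrt2.
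\]
Only the middle limit needs an argument. By~\eqref{eq:onestep}, $\lambda_{\max}(G\cos\phi+G^\Gamma\sin\phi)\ge2-o(1)$ for each $\phi$, and this is uniform in $\phi$ because the norms are bounded. The numerical range of $G+iG^\Gamma$ is convex, so it contains the centered disc of radius $2-o(1)$. Conversely, $W^{1+i}_{\max}(G)\le\lambda_{\max}(R)$ for $R=(G+G^\Gamma)/2$. Here $\E R^2=(1/2+o(1))I$, so $\|R\|\le\sqrt2+o(1)$ by inequality (G4) of Section~\ref{sec:tools} and Gaussian concentration.
\end{example}

\begin{remark}
The proof of Theorem~\ref{thm:main} is constructive. For fixed $\nu$ and $\varepsilon>0$, it produces $Y=-Y^\Gamma$ with $\lambda_{\max}(B+Y)\le V_{1/2}(\nu)+\varepsilon$ with high probability. The construction uses a number of matrix products, partial transposes and diagonalizations that does not grow with $m$ and $n$.
\end{remark}

\section{Some Applications}\label{sec:apps}

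\subsection{Application to Rank-One-Avoiding Matrix Subspaces}

Let $\cS\subseteq M_{m,n}$ be a subspace and let $P_\cS$ be the orthogonal projection onto its vectorization. The quantity $d(\cS)=\max\{\|Y\|:Y\in\cS,\ \|Y\|_\F=1\}$ is less than $1$ exactly when $\cS$ contains no rank-one matrix, and $d(\cS)^2=\mu_{\max}(P_\cS)$ \cite{JP}. Thus $\sdp(P_\cS)$ and $W^{1+i}_{\max}(P_\cS)$ both bound $d(\cS)^2$ from above.

The function $\alpha(u)=u/(u+\xi(u))$ is an increasing bijection from $[0,2]$ to $[0,1]$, and $\Delta(-u)$ also increases with $u$. So there is a unique $u_*$ with
\[
 \alpha(u_*)^2\,\Delta(-u_*)=\tfrac12,
\]
and we put $\alpha_*=\alpha(u_*)$. Numerically, $u_*\approx0.6692$ and $\alpha_*\approx0.8067$.

\begin{theorem}\label{thm:subspace}
Let $\cS\subseteq M_{m,n}$ be a Haar-random subspace, where $m,n\to\infty$ and $\dim(\cS)/(mn)\to\alpha\in(0,1)$. Let $\nu$ have mass $\alpha$ at $1$ and mass $1-\alpha$ at $0$.
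\begin{enumerate}
\item[(a)] We have $\sdp(P_\cS)\to V_{1/2}(\nu)$. This limit is less than $1$ if $\alpha<\alpha_*$, and equals $1$ if $\alpha\ge\alpha_*$.
\item[(b)] If $\alpha>(\sqrt{17}-1)/8$, then $W^{1+i}_{\max}(P_\cS)=1$ with high probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The convergence is Theorem~\ref{thm:main}, and the limit is clearly at most $1$. Here $b$ is a projection of trace $\alpha$. In the algebra compressed by $b$, with trace $\tau/\alpha$, the element $s'=bsb/\sqrt\alpha$ is semicircular of variance $1$. Choose $u$ with $\alpha(u)=\alpha$ and form $h=(s'+u)_+$ in the compressed algebra. By~\eqref{eq:moments},
\[
 \tau(h)=\alpha\xi(-u)=u,\qquad\Var(h)=\alpha\Delta(-u),\qquad\tau(sh)=\alpha^{3/2}\Delta(-u).
\]
If $\alpha\ge\alpha_*$, then $\tau(sh)\ge\sqrt{\Var(h)/2}$. Since $bh=h$, Inequality~\eqref{eq:weak} gives $V_{1/2}(\nu)\ge1$.

If $\alpha<\alpha_*$, then $\alpha\Var(h+\eta b)<1/2$ for some $\eta>0$. Pick $u'$ with $u+\alpha\eta<u'<u+\eta$ and set $y=1+t\sqrt\alpha\,(h+\eta b-u')$. For $t>0$ we have $\tau(y)<1$ and $\Var(y)\le t^2/2$. Moreover,
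\[
 y-b-ts=(1-b)+t\big[\sqrt\alpha\,(h+\eta b-u')-s\big].
\]
The compression of the bracket by $b$ is at least $\sqrt\alpha\,(u+\eta-u')b$. A Schur complement then shows that $y\succeq b+ts$ for small $t$, so $V_{1/2}(\nu)<1$ by Lemma~\ref{lem:V}(a).

(b) Realize $P=P_\cS$ as the projection onto the top eigenvectors of a GOE matrix $G$. Given $\varepsilon>0$, there is a polynomial $q$ with values in $[0,1]$ on $[-3,3]$ such that $B'=q(G)$ satisfies $\|P-B'\|_2\le\varepsilon$ with high probability. Since $\Gamma$ preserves $\|\cdot\|_2$, H\"older's inequality and the fourth moment in~\eqref{eq:onestep} give $\|PP^\Gamma P-B'(B')^\Gamma B'\|_2\le C\sqrt\varepsilon$ with an absolute constant $C$. Letting $\varepsilon\to0$ in~\eqref{eq:onestep}, we find that the eigenvalue distribution of $PP^\Gamma P$ tends to the law of $b\big(\alpha+\sqrt{\alpha(1-\alpha)}\,s\big)b$.

On the range of $P$, this is a semicircle law with center $\alpha$ and radius $2\alpha\sqrt{1-\alpha}$. Its support contains $1$ in its interior when $4\alpha^2>1-\alpha$, which is our hypothesis. With high probability there is then a unit vector $\bx$ in the range of $P$ with $\bx^TP^\Gamma\bx=1$, and so $\bx^T(P+iP^\Gamma)\bx=1+i$.
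\end{proof}

\begin{remark}
For $\alpha\ge\alpha_*$, part (a) says that the relaxation cannot prove $d(\cS)\le1-\varepsilon$ for any fixed $\varepsilon>0$. We do not prove that $\sdp(P_\cS)$ is exactly $1$ in that range. We also do not prove a converse to (b), although the transition seen in \cite{JP} for $m=n=5$, between dimensions $8$ and $9$, is already near $25(\sqrt{17}-1)/8\approx9.8$.
\end{remark}

\subsection{Application to Positive Linear Maps and Biquadratic Forms}

Let $\Phi:M_m\to M_n$ be a linear map whose Choi matrix $C_\Phi=\sum_{i,j}E_{i,j}\otimes\Phi(E_{i,j})$ is symmetric. Call $\Phi$ \emph{decomposable} if it is the sum of a completely positive map and a map that vanishes on $M_m^{\textup S}$. This holds exactly when $C_\Phi-Y\succeq O$ for some symmetric $Y=-Y^\Gamma$ \cite{JP}, that is, when the biquadratic form $\bw^T\Phi(\bv\bv^T)\bw$ is a sum of squares. The dual program in~\eqref{eq:sdpL} and Theorem~\ref{thm:main} therefore give the following.

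\begin{corollary}
Let $B$ be a $\nu$-ensemble and let $C_\Phi=cI-B$. With high probability as $m,n\to\infty$, the map $\Phi$ is decomposable if $c>V_{1/2}(\nu)$ and is not decomposable if $c<V_{1/2}(\nu)$.
\end{corollary}

By Example~\ref{ex:compare}, when $B$ is a GOE matrix and $1/\sqrt2<c<\sqrt2$, these maps are decomposable but the numerical range criterion of \cite{JP} does not detect their positivity.

\section{Multipartite Generalization}\label{sec:multi}

Fix positive integers $p,d_1,\dots,d_p$ with $\sum_jd_j\ge2$. Let $\mathcal H=\bigotimes_j\operatorname{Sym}^{d_j}(\R^{n_j})$ and $N=\dim(\mathcal H)$, and put $\bx=\bv_1^{\otimes d_1}\otimes\cdots\otimes\bv_p^{\otimes d_p}$. Let $L$ be the span of the matrices $\bx\bx^T$. Then $L^\perp$ consists of the symmetric matrices that represent the zero form. By~\eqref{eq:sdpL}, $\sdp_L(B)$ is the least $c$ for which
\[
 c\prod_j\|\bv_j\|^{2d_j}-\bx^TB\bx
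\]
is a sum of squares. When every $d_j=1$, the space $L$ consists of the matrices fixed by all partial transposes.

\begin{theorem}\label{thm:multi}
Let $B$ be a $\nu$-ensemble on $\mathcal H$. If $\min_jn_j\to\infty$, then
\[
 \sdp_L(B)\longrightarrow V_\delta(\nu),\qquad\text{where}\quad\delta=2\prod_{j=1}^p\binom{2d_j}{d_j}^{-1}.
\]
\end{theorem}

Theorem~\ref{thm:main} is the case $p=2$, $d_1=d_2=1$. The case $p=1$ gives the constant for Gaussian forms.

\begin{corollary}\label{cor:forms}
Fix $d\ge2$ and let $f(\bv)=\langle A,\bv^{\otimes2d}\rangle$, where $A\in(\R^n)^{\otimes2d}$ has independent standard normal entries. The least $c$ for which $c\|\bv\|^{2d}-f(\bv)$ is a sum of squares equals
\[
 \Big(\frac{c_\delta}{\sqrt{2\cdot d!}}+o(1)\Big)n^{d/2},\qquad\text{where }\delta=2\Big/\binom{2d}{d}
\]
and $c_\delta$ is given by~\eqref{eq:cdelta}. For $d=2$ the constant is $c_{1/3}/2\approx0.2529$.
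\end{corollary}

\begin{proof}
The centered Gaussian forms $f$ and $\sqrt{N/2}\,\bx^TG\bx$ both have covariance $\langle\bv,\bv'\rangle^{2d}$, and $N\sim n^d/d!$. Apply Theorem~\ref{thm:multi} and Example~\ref{ex:goe}.
\end{proof}

Our proof uses only three properties of $L$. To state them, identify $M_N(\CC)$ with $\CC^N\otimes\CC^N$, so that $x\otimes y$ acts by $X\mapsto xXy^T$. Let $\sT$ be the transpose map, $\sS=(I+\sT)/2$, and $\Pi$ the orthogonal projection onto the complexification of $L$. For an operator $U$ on $\CC^N\otimes\CC^N$, define
\[
 \xn U\defeq\frac1N\max_{\|x\|_\F=\|y\|_\F=1}\max\Big\{\big|\tr\big(U(x\otimes y)\big)\big|,\ \big|\tr\big(U\sT(x\otimes y)\big)\big|\Big\}.
\]
This norm measures how well $U$ correlates with a two-sided multiplication. For example, $\xn I=1$ while $\xn\Gamma=1/\min\{m,n\}$.

\begin{theorem}\label{thm:general}
Let $0<\delta<1$, and let $L\subseteq M_N^{\textup S}$ be a sequence of subspaces with the following properties as $N\to\infty$.
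\begin{enumerate}
\item[(H1)] $\xn{\Pi-\delta\sS}\to0$.
\item[(H2)] $L$ is invariant under conjugation by a group $\cK\subseteq O(N)$ that acts absolutely irreducibly on an invariant subspace of dimension $N-o(N)$. Let $P_1$ be the projection onto that subspace and $P_0=I-P_1$.
\item[(H3)] There are $\Omega\in L$ and $\omega\to\infty$ with $\Omega\succeq I+\omega P_0$ and $\tau(\Omega)\to1$. Also, $\sdp_L(P_0)\to0$.
\end{enumerate}
Then $\sdp_L(B)\to V_\delta(\nu)$ for every $\nu$-ensemble $B$.
\end{theorem}

Property (H3) is automatic when $P_0=O$ and $I\in L$, as happens when every $d_j=1$.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
We check the three properties.

(H1) A matrix on $\mathcal H$ is a tensor with $d_j$ row indices and $d_j$ column indices of type $j$, and $\Pi$ averages over the group $\prod_jS_{2d_j}$ that permutes indices of the same type. Permutations that preserve the set of row indices act as $I$ on $\mathcal H\otimes\mathcal H$, and those that exchange it with the set of column indices act as $\sT$. Together they contribute $\delta\sS$.

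Any other permutation $\pi$ sends some but not all row indices to column indices. Extend $x$ and $y$ by zero to the full tensor product, whose dimension is $O(N)$. Then $\tr(\pi(x\otimes y))$ is a full contraction of a partial trace of $x$ with a partial trace of $y$, up to a reordering of indices. Each partial trace is over a space of dimension $O(N/\min_jn_j)$, so it multiplies the Frobenius norm by at most the square root of that number. The same holds for $\pi\sT$. Thus $\xn{\Pi-\delta\sS}=O(1/\min_jn_j)$.

(H2) Take $\cK=\prod_jO(n_j)$. Let $J:\operatorname{Sym}^d(\R^n)\to\operatorname{Sym}^{d-2}(\R^n)$ contract two indices, with $J=0$ if $d=1$. Its kernel, the space of harmonic tensors, is absolutely irreducible and has relative dimension $1-O(n^{-2})$. Let $P_1$ project onto the tensor product of these kernels.

(H3) Let $\Omega_0=N\,\E\,\bx\bx^T\in L$, where the $\bv_j$ are independent uniform unit vectors. Then $\tau(\Omega_0)=1$, and $\Omega_0$ is a tensor product. Expanding the moments of the sphere as a sum over pairings shows that each factor has the form
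\[
 \frac{\binom{n+d-1}{d}}{n(n+2)\cdots(n+2d-2)}\Big(d!\,I+\sum_{1\le i\le d/2}k_i\,(J^i)^*J^i\Big)
\]
with positive integers $k_i$. On $\ker(J)$ this is $1-O(1/n)$ times the identity.

For $d\geq 2$, the tensor $J^*y$ is the symmetrization of $y\otimes I_n$. So $\|J^*y\|^2$ is an average of $d!$ terms, each equal to $n\|y\|^2$, $\|y\|^2$ or $\|Jy\|^2$, and the first value occurs. Hence $J^*J\succeq(n/d!)I$ on $\ker(J)^\perp$. It follows that $\Omega=(1+o(1))\Omega_0$ has the required properties. Finally, $\bx^TP_0\bx$ is constant on the product of unit spheres, with value $\tau(\Omega_0P_0)=1-\tau(\Omega_0P_1)=o(1)$, and this constant equals $\sdp_L(P_0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof}

Throughout this section we assume (H1)--(H3) and put
\[
 \sM\defeq\frac{\Pi-\delta\sS}{\sqrt{\delta\kappa}}.
\]
In the setting of Theorem~\ref{thm:main}, $\sM$ acts on symmetric matrices as the partial transpose. In general it is self-adjoint and bounded, and
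\begin{equation}\label{eq:M}
 \xn\sM\to0,\qquad\sT\sM=\sM\sT=\sM,\qquad\sM^2=\sS+\gamma\sM\quad\text{with }\gamma=\frac{1-2\delta}{\sqrt{\delta\kappa}}.
\end{equation}

Here is the idea. Suppose that $Z$ satisfies $\Pi Z=X-\tau(X)I$, where $X=(B+Z-\theta)_+$. If $I\in L$, then $X/\tau(X)$ is feasible, while $Y=Z-\Pi Z$ lies in $L^\perp$ and satisfies $B+Y\preceq(\theta+\tau(X))I$. We solve this equation approximately by an iteration whose iterates are asymptotically semicircular (Sections~\ref{sec:words} and~\ref{sec:SE}). We then remove the $o(N)$ eigenvalues that the limiting distribution does not control (Section~\ref{sec:outliers}).

\subsection{Gaussian Tools}\label{sec:tools}

Let $g,g'$ be independent real Gaussian vectors with covariance $I/N$, and let $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$. Let $H$ be an independent $N\times N$ matrix with independent circular complex Gaussian entries, $\E|H_{ij}|^2=2/N$. We write $Da$ for the Jacobian of a function $a$ of $g$, and $\mathring a=a-\E a$. The following facts apply to $C^1$ functions whose values and derivatives have all moments finite, and to seminorms $\Psi$.
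\begin{itemize}
\item[(G1)] (Covariance identity \cite{HP}.) If $\E\phi=0$, then $\E[\phi\psi]=\frac1N\int_0^1\E\sum_k(\partial_k\phi)(g_\rho)\,(\partial_k\psi)(g)\,d\rho$.
\item[(G2)] (Maurey--Pisier inequality \cite{Pis}.) For vector-valued $a$ and $q\ge1$, $\E\Psi(\mathring a)^q\le\E\Psi\big(\frac\pi2Da(g)g'\big)^q$.
\item[(G3)] If $D$ is a fixed complex matrix with $N^2$ rows and $DD^*\preceq\Sigma$, then $\E\Psi(Dg')^q\le\E\Psi(\Sigma^{1/2}H)^q$. This follows from Jensen's inequality, by adding an independent imaginary part to $g'$ and then an independent Gaussian vector that makes up the difference of the covariances.
\item[(G4)] (\cite[Corollary~2.2 and Lemma~2.5]{BBH}.) Let $R$ be a centered Gaussian $N\times N$ matrix. Put $\sigma(R)^2=\max\{\|\E RR^*\|,\|\E R^*R\|\}$, and let $v(R)^2$ be the norm of the covariance matrix of its entries. Then $\E\|R\|\le2\sigma(R)+C\sqrt{\sigma(R)v(R)}\,(\log N)^{3/4}$. In particular, $\E\|R\|\le3\sigma(R)+o(1)$ when $v(R)=O(N^{-1/2})$.
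\end{itemize}

In this section, a random variable is $O(1)$ if it is bounded in every $L^q$ with $q<\infty$, and is $o(1)$ if it tends to $0$ in every such $L^q$. A variable that is $O(1)$ and tends to $0$ in $L^1$ is $o(1)$.

Call a $C^1$ function $a(g)\in M_N(\CC)$ \emph{tame} if $\|a\|=O(1)$ and $\|Da\|=O(1)$. GOE matrices are tame. Sums, products, adjoints and transposes of tame matrices are tame. By (G2) and (G3), if $a$ is tame then so is $\sM\mathring a$, and $\tau(a)-\E\tau(a)=o(1)$.

\subsection{Alternating Products}\label{sec:words}

Write $x^{(1)}=x\otimes I$ and $x^{(2)}=I\otimes x$. For a bilinear form $\beta$ on matrices, let $\|\beta\|_\F$ be the Euclidean norm of its array of coefficients. The norm $\xn U$ is unchanged when $U$ is multiplied by $\sT$ on either side, and
\begin{equation}\label{eq:basic}
 \xn U\le\|U\|_\F/N\le\|U\|,\qquad\xn{(x\otimes y)U(x'\otimes y')}\le\|x\|\|y\|\|x'\|\|y'\|\,\xn U.
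\end{equation}

\begin{lemma}\label{lem:det}
Let $U,U'$ be fixed operators on $\CC^N\otimes\CC^N$ and let $i,j\in\{1,2\}$.
\begin{enumerate}
\item[(a)] The form $\beta(x,y)=\tr(x^{(i)}Uy^{(j)}U')$ satisfies $\|\beta\|_\F\le N\xn U\|U'\|_\F$.
\item[(b)] $\E\xn{U'H^{(i)}U}\le4\|U'\|\,\|U\|^{1/2}\xn U^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $x^{(2)}=\sT x^{(1)}\sT$, we may assume that $i=j=1$. A singular value decomposition gives $U=\sum_r\sigma_ru_r\otimes v_r$, with orthonormal bases $(u_r)$ and $(v_r)$ and with $0\le\sigma_r\le N\xn U$. Expand $U'=\sum_ru'_r\otimes v_r^*$. Then $\beta(x,y)=\sum_r\sigma_r\tr(xu_ryu_r')$. The coefficient array of the $r$-th term is a rearrangement of $\sigma_ru_r\otimes u'_r$, so these arrays are mutually orthogonal. Thus $\|\beta\|_\F^2=\sum_r\sigma_r^2\|u_r'\|_\F^2\le N^2\xn U^2\|U'\|_\F^2$.

(b) Let $R$ be the $N^2\times N^2$ matrix of the form $(x,y)\mapsto\tr(U'H^{(i)}U(x\otimes y))$. Then $\E\|R\|_\F^2\le2N^2\|U'\|^2\|U\|^2$. Fix $x$ with $\|x\|_\F=1$. By (a), the form
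\[
 (z,y)\mapsto\tr\big(z^{(i)}Uy^{(2)}\,x^{(1)}U'\big)
\]
has norm at most $N^{3/2}\xn U\|U'\|$. Substituting $z=H$ gives a linear functional of $y$ whose expected squared norm is at most $2N^2\xn U^2\|U'\|^2$. The roles of $x$ and $y$ can be exchanged, so this number bounds both $\|\E RR^*\|$ and $\|\E R^*R\|$. Since $R$ is circular Gaussian, Wick's formula gives
\[
 \E\|R\|^4\le\E\tr\big((RR^*)^2\big)=\tr\big((\E RR^*)^2\big)+\tr\big((\E R^*R)^2\big)\le8N^4\|U'\|^4\|U\|^2\xn U^2.
\]
The same estimate holds with $U\sT$ in place of $U$, and $2\cdot8^{1/4}<4$.
\end{proof}

A \emph{letter} is an operator $a\otimes I$, $I\otimes a'$ or $a\otimes a'$, where $a$ and $a'$ are tame and have mean zero. A \emph{word} is a product $\sM A_1\sM A_2\cdots A_\ell\sM$, where $\ell\ge0$ is fixed and the $A_i$ are letters. The next lemma is the main estimate of the paper. It allows arbitrary dependence between the letters.

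\begin{lemma}\label{lem:words}
Every word $U$ satisfies $\xn U=o(1)$.
\end{lemma}

\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being~\eqref{eq:M}. List the tame matrices in the letters as $a_1,a_2,\dots$, counting each occurrence separately, with $a_1$ in $A_1$.

We first bound the mean. Let $U'$ be deterministic with $\|U'\|_\F=1$. For $j\ge2$, let $\beta_j(x,y)$ be obtained from $\tr(UU')$ by replacing $a_1$ with $x$ and $a_j$ with $y$. Applying (G1) to the entries of $a_1$ gives
\[
 \E\tr(UU')=\frac1N\sum_{j\ge2}\int_0^1\E\sum_k\beta_j\big((\partial_ka_1)(g_\rho),(\partial_ka_j)(g)\big)\,d\rho.
\]
The sum over $k$ is the pairing of $\beta_j$ with the $N^2\times N^2$ matrix $Da_1(g_\rho)Da_j(g)^T$. Its modulus is therefore at most $N\|Da_1(g_\rho)\|\|Da_j(g)\|\|\beta_j\|_\F$.

If $a_j$ also lies in $A_1$, then $\|\beta_j\|_\F=O(1)$. Otherwise $x$ and $y$ are separated by a word with fewer letters, so Lemma~\ref{lem:det}(a) and the inductive hypothesis give $\|\beta_j\|_\F=N\cdot o(1)$. These bounds are uniform in $U'$. Hence $\|\E U\|_\F=o(N)$, and $\xn{\E U}\to0$ by~\eqref{eq:basic}.

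We next bound the fluctuation. By the product rule, $DU(g)g'$ is a sum of terms $U_j'(Da_j\,g')^{(i_j)}U_j$, where $\|U_j'\|=O(1)$ and $U_j$ is the word to the right of the letter containing $a_j$. Apply (G2), and then apply (G3) and Lemma~\ref{lem:det}(b) conditionally on $g$. This gives
\[
 \E\xn{U-\E U}\le2\pi\sum_j\E\Big[\|Da_j\|\,\|U_j'\|\,\|U_j\|^{1/2}\xn{U_j}^{1/2}\Big].
\]
Each $U_j$ has fewer than $\ell$ letters, so the right-hand side tends to $0$. Since $\xn U\le\|U\|=O(1)$, the lemma follows.
\end{proof}

\subsection{The Limit of the Iteration}\label{sec:SE}

From now on $g$ is the coordinate vector of two independent GOE matrices, and $\cK$ acts on $g$ by conjugating both. Call $a$ \emph{equivariant} if $a(K\cdot g)=Ka(g)K^T$ for all $K\in\cK$. By (H2) and Schur's lemma, for large $N$ every matrix that commutes with $\cK$ is a scalar on the range of $P_1$ and preserves the range of $P_0$. So if $a$ is tame and equivariant, then
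\begin{equation}\label{eq:schur}
 P_1(\E a)P_1=(\E\tau(a)+o(1))P_1\quad\text{and}\quad\|\E a-\E\tau(a)I\|_2\to0.
\end{equation}

\begin{lemma}\label{lem:SE}
Let $s_0$ and $z$ be free semicircular elements of variances $1$ and $t^2>0$. Let $p$ be a self-adjoint noncommutative polynomial with real coefficients such that
\begin{equation}\label{eq:p}
 \tau(p(s_0,z))=0,\qquad\tau(z\,p(s_0,z))=0,\qquad\tau(p(s_0,z)^2)=t^2.
\end{equation}
Let $G$ and $Z_0/t$ be independent GOE matrices, and define
\[
 F_k=p(G,Z_k),\qquad Z_{k+1}=\sM\mathring F_k.
\]
Then the joint moments of $(G,Z_0,Z_1,\dots)$ converge, in expectation and in probability, to those of a semicircular family $(s_0,z_0,z_1,\dots)$ with
\[
 \tau(s_0z_k)=0,\qquad\tau(z_k^2)=t^2,\qquad\tau(z_{k+1}z_{l+1})=\tau\big(p(s_0,z_k)\,p(s_0,z_l)\big).
\]
\end{lemma}

\begin{proof}
All of these matrices are real, symmetric, tame and equivariant. Put $Z_{-1}=G$, and call $Z_{-1}$ and $Z_0$ the inputs. The statement for the inputs is Voiculescu's theorem. We assume it for $Z_{-1},\dots,Z_k$ and add $Z_{k+1}$.

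For fixed $\rho$, we regard functions of $g$ and of $g_\rho$ as functions of the Gaussian vector $(g,g')$, on which $\cK$ acts diagonally. All letters in this proof are equivariant. A \emph{product} is an operator $a\otimes a'$ with $a,a'$ tame and equivariant. An operator $U$ is \emph{negligible} if $\|U\|=O(1)$ and $\|U\|_\F/N=o(1)$. Such an operator has $\xn U=o(1)$, and it stays negligible when multiplied by operators of norm $O(1)$. By~\eqref{eq:schur}, every product decomposes as
\begin{equation}\label{eq:decomp}
 a\otimes a'=\E\tau(a)\,\E\tau(a')\,I+(\text{a sum of three letters})+(\text{negligible}).
\end{equation}
If $A$ is a product and $U$ is a word, then $\sT A\sT$ is a product, and~\eqref{eq:M} gives
\begin{equation}\label{eq:absorb}
 \sS AU=\tfrac12(A+\sT A\sT)U.
\end{equation}

\emph{Step 1: if $U,U'$ are words and $A$ is a product, then $\xn{UAU'-c\,\sS}=o(1)$ for a bounded deterministic sequence $c$.} We use induction on the total number of letters in $U$ and $U'$. By~\eqref{eq:decomp} and Lemma~\ref{lem:words}, it suffices to treat $A=I$. Write $U=U_1\sM$ and $U'=\sM U_2$. Then
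\[
 UU'=\gamma\,U_1\sM U_2+U_1\sS U_2.
\]
The operator $U_1\sM U_2$ is a word, so Lemma~\ref{lem:words} applies to it. If $U_1=U_2=I$, the last term is $\sS$. If just one of them is $I$, the other is a word multiplied by a letter, and $\xn{U_1\sS U_2}=o(1)$ by~\eqref{eq:basic}. In the remaining case,~\eqref{eq:absorb} writes $U_1\sS U_2$ as the average of two expressions of the original type with fewer letters.

\emph{Step 2: the Jacobians.} For $0\le j\le k$ we have $DF_j=A_j\,DZ_j+A_j'\,DG$, where $A_j$ and $A_j'$ are sums of products. Specifically, $A_j$ is the sum of $w'\otimes(w'')^T$ over the factorizations $w'Z_jw''$ of the terms of $p(G,Z_j)$. By the inductive hypothesis and~\eqref{eq:SD}, its scalar part in~\eqref{eq:decomp} tends to $\tau(z\,p(s_0,z))/t^2=0$. So $A_j$ is a sum of letters plus a negligible operator.

Since $DZ_{j+1}=\sM\,DF_j$, it follows that for $1\le j\le k+1$,
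\[
 DZ_j=\Theta_j\,DZ_{-1}+\Theta_j'\,DZ_0,
\]
where $\Theta_j$ and $\Theta_j'$ are sums of terms (word)(product), up to negligible operators. The Jacobians of the inputs are constant and satisfy $DG\,DG^*=2\sS$, $DZ_0\,DZ_0^*=2t^2\sS$ and $DG\,DZ_0^*=0$. Put $K_{ji}=DZ_j(g)\,DZ_i(g_\rho)^*$ for $-1\le i,j\le k+1$. By~\eqref{eq:absorb}, Step~1 and Lemma~\ref{lem:words},
\begin{equation}\label{eq:K}
 \xn{K_{ji}-c_{ji}\sS}=o(1)
\end{equation}
for bounded deterministic $c_{ji}$, where $c_{ji}=0$ if exactly one of $Z_i$ and $Z_j$ is an input.

\emph{Step 3: the moments.} For a monomial $w$ in $Z_{-1},\dots,Z_{k+1}$, identity (G1) reads
\begin{equation}\label{eq:stein}
 \E\tau(Z_iw)=\sum_{w=w'Z_jw''}\int_0^1\frac1{N^2}\,\E\tr\big((w'\otimes(w'')^T)K_{ji}\big)\,d\rho.
\end{equation}
For every $U$ we have $N^{-2}|\tr((x\otimes y)U)|\le\|x\|\|y\|\xn U$. Also, $N^{-2}\tr((x\otimes y)\sS)$ differs from $\frac12\tau(x)\tau(y)$ by at most $\|x\|\|y\|/N$. By~\eqref{eq:K}, the integrand in~\eqref{eq:stein} is therefore
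\[
 \E\tau(w')\,\E\tau(w'')\,N^{-2}\,\E\tr(K_{ji})+o(1)
\]
for each $\rho$, and it is bounded uniformly in $\rho$. The case $w=Z_j$ of~\eqref{eq:stein} shows that $N^{-2}\E\tr(K_{ji})$ integrates to $\E\tau(Z_iZ_j)$. Dominated convergence now gives
\begin{equation}\label{eq:SDN}
 \E\tau(Z_iw)=\sum_{w=w'Z_jw''}\E\tau(Z_iZ_j)\,\E\tau(w')\,\E\tau(w'')+o(1).
\end{equation}

It remains to find the covariances. By~\eqref{eq:K}, $\E\tau(Z_{k+1}Z_j)\to0$ when $Z_j$ is an input. For $0\le l\le k$, apply~\eqref{eq:SDN} to $\E\tau(Z_{k+1}F_l)$. The terms coming from occurrences of $G$ tend to $0$ by the previous observation, and the total of those coming from $Z_l$ tends to $0$ as in Step~2. So~\eqref{eq:M} and~\eqref{eq:schur} give
\[
 \E\tau(Z_{k+1}Z_{l+1})=\E\tau(\mathring F_k\mathring F_l)+\gamma\,\E\tau(Z_{k+1}F_l)\longrightarrow\tau\big(p(s_0,z_k)\,p(s_0,z_l)\big).
\]
For $l=k$ the limit is $t^2$. All covariances thus converge. By induction on the degree,~\eqref{eq:SDN} shows that all expected moments converge and that their limits satisfy~\eqref{eq:SD}. Convergence in probability follows from tameness.
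\end{proof}

Taking $p=q(s_0)-\tau(q(s_0))$ and looking at $Z_1$ gives~\eqref{eq:onestep}.

\subsection{Removing Outlying Eigenvalues}\label{sec:outliers}

Convergence of moments does not control extreme eigenvalues. The next lemma corrects them without leaving $L$ or $L^\perp$.

\begin{lemma}\label{lem:outliers}
Let $T$ be real, symmetric, tame and equivariant, and suppose that its moments converge to those of a bounded element $x\preceq c$. Let $\varepsilon>0$ and $\omega'\to\infty$, and let $L'$ be $L$ or $L^\perp$. There is a random $E\in L'$ such that $\|E\|_2\to0$ and, with high probability,
\[
 T-E\preceq(c+\varepsilon)I+\omega'P_0.
\]
\end{lemma}

\begin{proof}
Choose a smooth function $\phi\ge0$ with bounded derivative that vanishes on $(-\infty,c+\varepsilon/4]$ and satisfies $\lambda-\phi(\lambda)\le c+\varepsilon/2$ for all $\lambda$. Choose a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,c]$ and $1$ on $[c+\varepsilon/4,\infty)$. Put $A=\phi(T)$ and $Q=\chi(T)$. In an eigenbasis of $T$, the derivative of $T\mapsto\phi(T)$ multiplies entries by $\phi^{[1]}(\lambda_i,\lambda_j)$, and similarly for $\chi$. Hence $A$ and $Q$ are tame and equivariant. By hypothesis, $\E\tau(A^2)\to0$ and $\E\tau(Q)\to0$. We will show that
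\begin{equation}\label{eq:small}
 \E\|P_1(\sM\mathring A)P_1\|\to0.
\end{equation}

This implies the lemma. Indeed, according to the choice of $L'$, take
\[
 E=\delta^{-1}\Pi\mathring A=\mathring A+\sqrt{\kappa/\delta}\,\sM\mathring A\qquad\text{or}\qquad E=\kappa^{-1}(\sS-\Pi)\mathring A=\mathring A-\sqrt{\delta/\kappa}\,\sM\mathring A.
\]
Then $\|E\|_2\to0$ and $\|A-E\|=O(1)$, while $\|P_1(A-E)P_1\|\to0$ by~\eqref{eq:schur} and~\eqref{eq:small}. Bounding the off-diagonal blocks by Cauchy--Schwarz gives $A-E\preceq\frac\varepsilon2I+\omega'P_0$ with high probability. We add this to $T-A\preceq(c+\varepsilon/2)I$.

To prove~\eqref{eq:small}, note that $\phi^{[1]}(\lambda,\lambda')^2\le C(\chi(\lambda)+\chi(\lambda'))$. Therefore
\[
 DA\,DA^*\preceq C\|DT\|^2\,\Sigma,\qquad\text{where }\Sigma=Q^{(1)}+Q^{(2)}.
\]
By (G2) and (G3), the left side of~\eqref{eq:small} is at most a constant times $\E[\|DT\|\,\|R\|]$, where $R=P_1(\sM\Sigma^{1/2}H)P_1$. Conditionally on $g$, the matrix $R$ is Gaussian with $v(R)\le2\|\sM\|/\sqrt N$. Define deterministic linear maps $\Lambda_{ij}$ on $M_N(\CC)$ by
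\[
 \tr(y\Lambda_{ij}(x))=\frac2N\tr\big(y^{(i)}\sM x^{(j)}\sM\big),\qquad i,j\in\{1,2\}.
\]
For $R'=\sM\Sigma^{1/2}H$, we have $\E_HR'(R')^*=\sum_j\Lambda_{1j}(Q)$ and $\E_H(R')^*R'=\sum_j\Lambda_{2j}(Q)^T$. So the conditional variance parameter satisfies $\sigma(R)^2\le\sum_{i,j}\|P_1\Lambda_{ij}(Q)P_1\|$. By (G4) and Cauchy--Schwarz, it suffices to show that $\E\|P_1\Lambda(Q)P_1\|\to0$ for each $\Lambda=\Lambda_{ij}$. We treat $\E Q$ and $\mathring Q$ separately.

The matrix $\Lambda(\E Q)$ is positive semidefinite, commutes with $\cK$, and has trace at most $2\|\sM\|^2\,\E\tr(Q)=o(N)$. Its compression by $P_1$ is thus a scalar tending to $0$.

By (G2) and (G3), $\E\|\Lambda(\mathring Q)\|\le C\,\E\|\Lambda(H)\|$. The map $\Lambda$ has norm at most $2\|\sM\|^2$ for the Frobenius norm, so $v(\Lambda(H))=O(N^{-1/2})$. For a rank-one orthogonal projection $e$, Lemma~\ref{lem:det}(a) shows that the two forms
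\[
 \tr(y\Lambda(x)e)=\tfrac2N\tr\big(y^{(i)}\sM x^{(j)}\,\sM e^{(i)}\big),\qquad\tr(ye\Lambda(x))=\tfrac2N\tr\big(x^{(j)}\sM y^{(i)}\,e^{(i)}\sM\big)
\]
have norm at most $2\sqrt N\xn\sM\|\sM\|$. Hence $\E\|\Lambda(H)e\|_\F^2$ and $\E\|e\Lambda(H)\|_\F^2$ are at most $8\xn\sM^2\|\sM\|^2$. This means that $\sigma(\Lambda(H))\to0$, and (G4) gives $\E\|\Lambda(H)\|\to0$.
\end{proof}

\subsection{Construction of the Primal and Dual Solutions}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose first that $B=q(G)$ for a GOE matrix $G$ and a non-constant real polynomial $q$. The law $\nu$ of $b=q(s_0)$ has no atoms, so Lemma~\ref{lem:V} provides a critical pair $(t,\theta)$. Put $z=ts$, $f=(\cdot-\theta)_+$ and $\bar h=\tau(f(b+z))>0$, so that $V_\delta(\nu)=\theta+\bar h$. Fix $\varepsilon>0$.

\emph{Step 1: the choice of $p$.} Let $f_j$ be the polynomial approximations of $f$ described after~\eqref{eq:ibp}. They converge to $f$ uniformly on the support of $\nu_t$, and $f_j^{[1]}\to f^{[1]}$ in $L^2(\nu_t\otimes\nu_t)$. Put $\kappa_j=\iint f_j^{[1]}d\nu_td\nu_t$ and
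\[
 p(s_0,z)=r_j\big(f_j(b+z)-\tau(f_j(b+z))-\kappa_jz\big).
\]
By~\eqref{eq:ibp}, the first two conditions of~\eqref{eq:p} hold. By~\eqref{eq:critical}, $\kappa_j\to\kappa$, and the variance of the expression in parentheses is
\[
 \Var(f_j(b+z))-\kappa_j^2t^2\longrightarrow\kappa t^2-\kappa^2t^2=\delta\kappa t^2.
\]
So we can choose $r_j\to(\delta\kappa)^{-1/2}$ to make the third condition hold as well.

The function $f^{[1]}$ takes values in $[0,1]$ and has mean $\kappa\in(0,1)$. Thus $\nu_t$ has mass on both sides of $\theta$, and $0<f^{[1]}<1$ on a set of positive measure. The variance of $f^{[1]}$ is then strictly less than $\kappa(1-\kappa)=\delta\kappa$. We may therefore fix $j$ so large that
\[
 \zeta^2\defeq r_j^2\iint\big(f_j^{[1]}-\kappa_j\big)^2d\nu_t\,d\nu_t<1\qquad\text{and}\qquad\big\|\kappa z+\sqrt{\delta\kappa}\,p(s_0,z)-f(b+z)+\bar h\big\|\le\varepsilon.
\]

\emph{Step 2: the iteration contracts.} Let $(z,z')$ be a semicircular pair, free from $s_0$, with both variances equal to $t^2$. We claim that
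\begin{equation}\label{eq:contract}
 \|p(s_0,z)-p(s_0,z')\|_2\le\zeta\|z-z'\|_2.
\end{equation}
Let $\rho\in[-1,1]$ be the correlation of the pair. The Hermite expansion and the inequality $1-\rho^k\le k(1-\rho)$ show that every matrix-valued polynomial $a$ satisfies
\[
 \E\|a(g)-a(g_\rho)\|_\F^2\le\frac{2(1-\rho)}{N}\,\E\|Da\|_\F^2.
\]
Model $s_0$ and $z/t$ by independent GUE matrices, and apply this to $p$ conditionally on the first matrix. The singular values of the Jacobian are $tr_j|f_j^{[1]}(\lambda,\lambda')-\kappa_j|$, where $\lambda$ and $\lambda'$ run over the eigenvalues of the model of $b+z$. Dividing by $N$ and letting $N\to\infty$ gives the bound $2(1-\rho)t^2\zeta^2=\zeta^2\|z-z'\|_2^2$, which is~\eqref{eq:contract}.

Now run the iteration of Lemma~\ref{lem:SE}. Its covariance formula and~\eqref{eq:contract} give $\|z_{k+1}-z_k\|_2\le2t\zeta^k$. The element $z_{k+1}-z_k$ is semicircular, so its operator norm is twice its $2$-norm. Fix $k$ with $\|z_{k+1}-z_k\|\le\varepsilon$.

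\emph{Step 3: the two solutions.} Define
\[
 X_0=\Pi Z_{k+1}=\kappa Z_{k+1}+\sqrt{\delta\kappa}\,\mathring F_k\in L,\qquad Y_0=Z_{k+1}-X_0\in L^\perp,
\]
where we used $\Pi\sM=\kappa\sM+\sqrt{\delta\kappa}\,\sS$. By Lemma~\ref{lem:SE} and~\eqref{eq:schur}, the joint moments of $(B,X_0,Y_0)$ converge to those of a triple $(b,x_0,y_0)$. With $h=f(b+z_k)$, Steps~1 and~2 give
\[
 \|x_0-h+\bar h\|\le2\varepsilon,\qquad b+y_0\preceq b+z_k-h+\bar h+3\varepsilon\preceq V_\delta(\nu)+3\varepsilon.
\]

For the upper bound, use (H3) to choose $\omega'\to\infty$ with $\omega'\sdp_L(P_0)\to0$. Lemma~\ref{lem:outliers}, applied to $B+Y_0$, gives $Y\in L^\perp$ with $B+Y\preceq(V_\delta(\nu)+4\varepsilon)I+\omega'P_0$ with high probability. Pairing this with any feasible matrix shows that $\sdp_L(B)\le V_\delta(\nu)+5\varepsilon$ with high probability.

For the lower bound, note that $-x_0\preceq\bar h+2\varepsilon$. Lemma~\ref{lem:outliers}, applied to $-X_0$, gives $E\in L$ with $\|E\|_2\to0$ and $X_0+E\succeq-(\bar h+3\varepsilon)(I+\omega P_0)$ with high probability. By (H3), the matrix
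\[
 X=X_0+E+(\bar h+3\varepsilon)\Omega\in L
\]
is then positive semidefinite. We have $\tau(X)\to\bar h+3\varepsilon$. Since $\Omega-I$ is positive semidefinite and $\tau(\Omega-I)\to0$, we also have $\tau(BX)\to\tau(bx_0)+(\bar h+3\varepsilon)\tau(b)$, which is within $5\varepsilon\|b\|$ of $\tau(bh)$. Now $\sdp_L(B)\ge\tau(BX)/\tau(X)$, and $\tau(bh)/\bar h=V_\delta(\nu)$ by Lemma~\ref{lem:V}(c). Letting $\varepsilon\to0$ proves the theorem for $B=q(G)$.

\emph{Step 4: general ensembles.} Let $B$ be a $\nu$-ensemble with $\|B\|\le C$ with high probability. By orthogonal invariance, we can couple $B$ with a GOE matrix $G$ so that they have a common eigenbasis, in which their eigenvalues $\lambda_i(B)$ and $\lambda_i(G)$ are both non-decreasing in $i$. Let $\psi:\R\to[-C,C]$ be a non-decreasing function such that $\psi(s_0)$ has law $\nu$, with $\psi=-C$ on $(-\infty,-2]$ and $\psi=C$ on $[2,\infty)$. Fix $\eta>0$. Convergence of the two eigenvalue distributions, together with $\|G\|\to2$, shows that with high probability
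\[
 \psi(\lambda_i(G)-\eta)-\eta\le\lambda_i(B)\le\psi(\lambda_i(G)+\eta)+\eta\quad\text{for all }i.
\]
Choose non-constant real polynomials $q_\pm$ that are within $\eta$, on $[-3,3]$, of the continuous functions
\[
 x\mapsto\pm2\eta+\frac1\eta\int_\eta^{2\eta}\psi(x\pm u)\,du.
\]
Then $q_-(G)\preceq B\preceq q_+(G)$ with high probability, so $\sdp_L(B)$ lies between $\sdp_L(q_-(G))$ and $\sdp_L(q_+(G))$. By Step~3, these converge to the values of $V_\delta$ at the laws of $q_\pm(s_0)$. As $\eta\to0$, bounded convergence gives $\|q_\pm(s_0)-\psi(s_0)\|_2\to0$. By Lemma~\ref{lem:V}(b), both values tend to $V_\delta(\nu)$, which completes the proof.
\end{proof}

\end{document}
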